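# Optimal insurance demand over long horizons: a preference-free turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent faces compound Poisson claims, buys proportional insurance, must avoid bankruptcy, and maximizes the expected utility $U$ of her terminal wealth. We show that her risk aversion disappears from the optimal strategy as the horizon grows. The normalized value function converges to a profile determined by the claims and premiums alone if and only if $\log U'(x)=o(x)$. The optimal retention then converges uniformly to the rule that minimizes the expected total loading paid to the insurer. When income does not exceed the price of full cover, this rule is the Kelly strategy capped at full retention. Regular variation of $U'$ is not needed. Exponential utility with moderate risk aversion leads instead, at low wealth, to the strategy of an explicit power utility.

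**Key words:** Optimal insurance; state constraint; turnpike; Kelly criterion; Harnack inequality.

**MSC Classification (2020):** 93E20, 91G05, 60J76.

## 1 Introduction

We ask how much risk aversion matters for the demand for insurance when the horizon is distant. At each date the agent chooses the fraction $\theta\in[0,1]$ of the next claim that she will bear. Continuous-time problems of this kind go back to Briys [4] and Gollier [6]. Touzi [22] treated losses proportional to wealth. Mnif [18], building on Mnif and Pham [20], considered losses that do not scale with wealth, together with a non-bankruptcy constraint. For a power utility he described the dual value function by a variational inequality, which he studied numerically in [19]. The horizon is fixed in both papers.

In portfolio theory, long horizons are the subject of turnpike theorems. Huberman and Ross [12] tied the convergence of optimal portfolios to regular variation of marginal utility. Huang and Zariphopoulou [11], Guasoni et al. [8] and Bian and Zheng [2] proved continuous-time versions. The limit in these theorems depends on the investor's risk aversion at large wealth. In particular, as Merton and Samuelson [17] stressed, a long horizon does not lead a power utility investor to the growth-optimal strategy of Kelly [14].

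Constraints are known to alter effective risk aversion. The work closest to ours is that of Grossman and Vila [7], on a long-horizon power utility investor with a leverage constraint in the Black–Scholes model. Where the constraint is slack, she invests a constant proportion that differs from Merton's. Tian and Zhu [21] studied a cap on the amount invested. For a risk-neutral insurer with a discounted criterion and diffusion reserves, Højgaard and Taksar [10] found a retention that is linear in the reserve up to the cap. Its slope tends to the Kelly fraction as the discount rate vanishes. The Kelly strategy also arises when one minimizes the expected time to reach a goal; see Breiman [3] and Kardaras and Platen [13]. Luo et al. [16] applied that criterion to reinsurance in a diffusion model.

In this paper we take the model of [18], with any bounded claim distribution and any increasing concave $C^1$ utility. We construct a retention rule $\theta_\infty$ that does not involve $U$. Theorem 5.1 shows that it is the long-horizon limit whenever

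$$\lim_{x\to\infty}\frac{\log U'(x)}{x}=0.\tag{E}$$

This covers linear, logarithmic and all power utilities, and allows Arrow–Pratt coefficients that oscillate without bound. Condition (E) is necessary for the corresponding convergence of value functions. When income does not exceed the price of full cover, $\theta_\infty$ is the capped Kelly rule. If, in addition, the Kelly fraction is interior, (E) is also necessary for strategies to converge to it. To our knowledge, neither a turnpike common to all these utilities nor its exact domain of attraction has been obtained before.

The proof compares the problem with the one in which bankruptcy is allowed. Since (E) gives no local control of $U'$, such control has to come from the dynamics. We obtain it from an entropy inequality for a nonlinear, nonlocal Bellman equation. It is modelled on Hamilton's gradient estimate for the heat equation [9] and its martingale proof (see [1]).

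Section 2 sets up the model. Section 3 constructs $\theta_\infty$. Section 4 proves the entropy and Harnack inequalities, and Section 5 gives the turnpike theorems. The longer proofs are in the Appendix.

## 2 Problem formulation

Let $\mu(dt,dz)$ be a Poisson random measure with compensator $\pi(dz)dt$, and let $(\mathcal F_t)$ be its augmented filtration. The measure $\pi$ on $(0,\infty)$ has mass $\varrho\in(0,\infty)$ and bounded support, with largest point $\bar z$. A strategy is a predictable process $\theta$ with values in $[0,1]$. The agent earns income at rate $\alpha$, and full cover costs $\beta$ per unit of time. Her wealth is

$$X^{x,\theta}_t=x+\int_0^t\big(\alpha-\beta(1-\theta_s)\big)ds-\int_0^t\!\!\int\theta_sz\,\mu(ds,dz).$$

We set

$$c=\alpha-\beta,\qquad \ell=\beta-\int z\,\pi(dz),\qquad m=c+\ell,\qquad \sigma^2=\int z^2\pi(dz).$$

Thus $\ell$ is the loading of full cover, and $m$ is the mean growth rate of uninsured wealth.

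**Assumption 2.1.** We have $\ell>0$ and $c\ge0$. The utility $U:(0,\infty)\to\mathbb R$ is concave and $C^1$, with $U'>0$. We put $U(0)=U(0+)\ge-\infty$.

Let $\mathcal A(T,x)$ be the set of strategies for which $X^{x,\theta}\ge0$ on $[0,T]$. With $T$ denoting the remaining time, the value function is

$$v(T,x)=\sup_{\theta\in\mathcal A(T,x)}E\,U(X_T^{x,\theta}).$$

**Remark 2.1.** If $\ell\le0$, full cover is optimal by Jensen's inequality. The case $c<0$ reduces to $c=0$. Indeed, the surplus $\check X_t=X_t+c(T-t)$ follows the dynamics with $c=0$, and $\check X_T=X_T$. It is a martingale under the equivalent measure that multiplies $\pi$ by $\beta/(\beta-\ell)$. Hence $X\ge0$ on $[0,T]$ if and only if $\check X\ge0$ on $[0,T]$. Our results for $c=0$ therefore apply to the surplus whenever $\alpha\le\beta$.

**Notations.** The letter $C$ denotes constants whose value may vary. We write $\bar\theta(x)=1\wedge(x/\bar z)$ and

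$$\mathcal L^\theta\varphi(x)=(c+\beta\theta)\varphi'(x)+\int\big(\varphi(x-\theta z)-\varphi(x)\big)\pi(dz).$$

We often use the bound $X_t^{x,\theta}\le x+\alpha t$.

**Lemma 2.1.**

1) *For $x>0$ an optimal strategy exists. The function $v(T,\cdot):[0,\infty)\to[-\infty,\infty)$ is concave and continuous. It is finite and strictly increasing on $(0,\infty)$.*

2) *An admissible strategy satisfies $\theta_t\le\bar\theta(X_t)$, $dt\otimes dP$-a.e.*

3) *We have $v(T,x)\le v(T+s,x)\le v(T,x+ms)$ for $s\geq 0$.*

4) *For every stopping time $\tau\le T$, which may depend on $\theta$,*
$$v(T,x)=\sup_{\theta\in\mathcal A(T,x)}E\,v(T-\tau,X_\tau^{x,\theta}).\tag{2.1}$$
*Along an optimal strategy, $v(T-t,X_t)$ is a martingale.*

**Proof.** Strategies form a weakly compact convex subset of $L^2(dt\otimes dP)$. Extend $(x,\theta)\mapsto EU(X_T^{x,\theta})$ by $-\infty$ to inadmissible pairs. This map is concave and, by Fatou's lemma, upper semicontinuous, hence weakly so. This gives a maximizer, and the concavity and upper semicontinuity of $v(T,\cdot)$. Taking $\theta=0$ gives $v\ge U$. Using a maximizer from a larger wealth gives strict monotonicity.

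Part 2 follows from the compensation formula, since no claim satisfies $\theta_tz>X_{t-}$.

Part 4 is the usual dynamic programming principle (see [5]). The constraint causes no selection problem: admissibility persists when wealth increases, so nearly optimal strategies can be pasted along a countable partition. For deterministic $\tau$ this yields part 3, by the choice $\theta=0$ and Jensen's inequality. The resulting continuity in $T$ allows the same pasting at stopping times. □

The next definition describes the optimal feedback without assuming that $v$ is smooth. We write $\partial v$ for the superdifferential in $x$.

**Definition 2.1.** For $x>0$, let $\Theta(T,x)$ be the set of $\theta\in[0,\bar\theta(x)]$ such that, for all $\theta'\in[0,\bar\theta(x))$,

$$\min_{p\in\partial v(T,x)}\beta p(\theta'-\theta)+\int\big(v(T,x-\theta'z)-v(T,x-\theta z)\big)\pi(dz)\le0.\tag{2.2}$$

We set $\Theta(T,0)=\{0\}$.

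Where $v(T,\cdot)$ is differentiable, $\Theta(T,x)$ is the set of maximizers of $\mathcal L^\theta v(T,x)$.

**Lemma 2.2.**

1) *Every optimal strategy from $x>0$ satisfies $\theta_t\in\Theta(T-t,X_t)$, $dt\otimes dP$-a.e.*

2) *Suppose that $b_n>0$ and that $(v(T_n,\cdot)-a_n)/b_n$ converges on $(0,\infty)$ to a finite function $\varphi$. Let $x_n\to x>0$, with $\varphi$ differentiable at $x$, and let $\theta_n\in\Theta(T_n,x_n)$. Then every limit point of $(\theta_n)$ maximizes $\mathcal L^\theta\varphi(x)$ over $[0,\bar\theta(x)]$, where $\varphi(0)=\varphi(0+)$.*

**Proof.** See Appendix. □

## 3 Stationary optimization problem

Consider an agent who must stay solvent forever and wants to pay as little loading as possible. Put

$$\Gamma_t^\theta=\int_0^t\ell(1-\theta_s)ds,\qquad \Lambda_t(x)=\inf_{\theta\in\mathcal A(t,x)}E\,\Gamma_t^\theta,\qquad \Lambda(x)=\inf_{\theta\in\mathcal A(\infty,x)}E\,\Gamma_\infty^\theta .$$

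We call $\Lambda$ the cost of solvency.

The Kelly fraction $f^*$ is the maximizer of the strictly concave function

$$G(f)=\beta f+\int\log(1-fz)\,\pi(dz),\qquad 0\le f\le1/\bar z.$$

Set $g=G(f^*)$ and $x^*=1/f^*$. Since $G'(0)=\ell$, we have $0<g\le\ell f^*$. Since $G'>0$ on $[0,f^*)$,

$$\int\frac{z}{1-f^*z}\,\pi(dz)\le\beta.\tag{3.1}$$

We call $f^*$ *interior* if $f^*\bar z<1$. Equality then holds in (3.1). The fraction is interior whenever $\pi$ charges $\bar z$, and in particular for finitely many claim sizes.

**Theorem 3.1.** *The function $\Lambda$ is finite on $(0,\infty)$ and decays exponentially at infinity, and $\Lambda_t\to\Lambda$ pointwise. The function $w(x)=x-\Lambda(x)$ is $C^1$, increasing and strictly concave. Moreover:*

1) *For $x>0$,*
$$\max_{0\le\theta\le\bar\theta(x)}\mathcal L^\theta w(x)=m.\tag{3.2}$$
*The maximizer $\theta_\infty(x)$ is unique. With $\theta_\infty(0)=0$, it is continuous on $[0,\infty)$.*

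2) *We have $\theta_\infty(x)\ge1\wedge f^*x$. If $c>0$, then $w'(0+)=m/c$. If $c=0$, then $w'(x)=m/(gx)$ on $(0,x^*]$, and*
$$\theta_\infty(x)=1\wedge f^*x\qquad\text{for all }x\ge0.$$

3) *The feedback $\theta_\infty$ attains $\Lambda$. Let $\bar X^x$ be its wealth process. For $x,\delta>0$ and $\theta\in\mathcal A(t,x)$,*
$$E\,w(\bar X_t^x)=w(x)+mt,\qquad E\,w(X_t^{x,\theta}+\delta)\le w(x+\delta)+mt.\tag{3.3}$$

4) *For all sufficiently small $r>0$,*
$$E\,e^{-r\bar X_t^x}\le e^{-rw(x)-rmt/2},\qquad x>0,\ t\ge0.\tag{3.4}$$

**Proof.** See Appendix. □

From now on we fix $r>0$ satisfying (3.4) and $\int(e^{rz}-1)\pi(dz)\le r\beta$. The latter inequality and convexity in $\theta$ make $e^{-rX}$ a supermartingale for every strategy.

## 4 Harnack inequality

We now remove the non-bankruptcy constraint. Fix $L>0$ and put $K=U'(L)$. Let $\hat U$ equal $U$ on $[L,\infty)$ and the tangent to $U$ at $L$ on $(-\infty,L]$. For $x\in\mathbb R$, define

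$$\hat v(T,x)=\sup_\theta E\,\hat U(X_T^{x,\theta}),$$

where the supremum runs over all strategies. Then $\hat v\ge v$. The proof of Lemma 2.1 gives existence of optimizers, concavity, and parts 3 and 4 for $\hat v$.

**Lemma 4.1.** *The function $\hat v$ is $C^1$. Its derivatives $u=\partial_x\hat v$ and $q=\partial_T\hat v$ satisfy*

$$\hat U'(x+\alpha T)\le u(T,x)\le K,\qquad q=\max_{0\le\theta\le1}\mathcal L^\theta\hat v,\qquad 0\le q\le mu.\tag{4.1}$$

*Along an optimal strategy, $\theta_t$ attains this maximum $dt\otimes dP$-a.e., and both $u(T-t,X_t)$ and $q(T-t,X_t)$ are martingales.*

**Proof.** Let $\theta$ be optimal at $(T,x)$. The $C^1$ function $y\mapsto E\hat U(X_T^{y,\theta})$ touches the concave function $\hat v(T,\cdot)$ from below at $x$. Hence $u(T,x)$ exists and equals $E\hat U'(X_T^{x,\theta})$, which gives its bounds. Since $\hat v$ is jointly Lipschitz and concave in $x$, the function $u$ is jointly continuous.

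By (2.1) and Itô's formula,

$$\hat v(T+s,x)-\hat v(T,x)=\sup_\theta E\int_0^s\mathcal L^{\theta_t}\hat v(T,X_t)\,dt .$$

So the right derivative in $T$ is $\max_\theta\mathcal L^\theta\hat v$. This function is continuous, and thus $\hat v$ is $C^1$. The bounds on $q$ come from part 3 of Lemma 2.1.

For any strategy and any shifts $a,b$, the process $\hat v(T+a-t,X_t+b)$ is a supermartingale while $t\le T\wedge(T+a)$. For an optimal strategy and $a=b=0$ it is a martingale, so $\theta_t$ attains the maximum. The difference quotients in $a$, or in $b$, are then bounded supermartingales for positive shifts and bounded submartingales for negative shifts. Their common limit is a martingale. □

Put $D=mu-q$. If $\theta$ attains the maximum in (4.1), then, omitting the time variable,

$$D(x)=\ell(1-\theta)u(x)+\int\!\!\int_0^{\theta z}\big(u(x-y)-u(x)\big)dy\,\pi(dz).\tag{4.2}$$

Both terms are nonnegative. Thus $D/u$ measures how far the agent is from local risk neutrality. The next theorem bounds it using only the size of $u$.

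**Theorem 4.1.** *Let $\Phi(s)=(1+s)\log(1+s)-s$. For all $T>0$ and $x\in\mathbb R$,*

$$\Phi\left(\frac{D(T,x)}{\varrho\bar z\,u(T,x)}\right)\le\frac1{\varrho T}\log\frac K{u(T,x)}.\tag{4.3}$$

**Proof.** For a maximizer $\theta$, let $J=\int z\big(u(x-\theta z)-u(x)\big)\pi(dz)$. Since $\partial_\theta\mathcal L^\theta\hat v=\ell u-J$, we have $\ell u\le J$ whenever $\theta<1$. By (4.2),

$$D\le\ell(1-\theta)u+\theta J\le J.$$

Follow an optimal strategy, and set

$$M_t=u(T-t,X_t),\qquad \rho_t(z)=\frac{u(T-t,X_{t-}-\theta_tz)}{M_{t-}}-1\ge0.$$

Since $M$ is a martingale, $Q=(\varrho TM_0)^{-1}M_{t-}\,dP\,dt\,\pi(dz)$ is a probability measure on $\Omega\times[0,T]\times(0,\bar z]$. The process $D(T-t,X_t)$ is also a martingale. Therefore

$$D(T,x)=\frac1T\,E\int_0^TD(T-t,X_t)\,dt\le\varrho\bar zM_0\int\rho\,dQ.$$

A claim of size $z$ multiplies $M$ by $1+\rho_t(z)$. Apply Itô's formula to $M\log M$, stopped when $M$ falls below $1/n$. Use $M\le K$ and let $n\to\infty$. This gives

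$$E\int_0^T\!\!\int M_{t-}\Phi(\rho_t(z))\,\pi(dz)\,dt\le M_0\log\frac K{M_0}.$$

The function $\Phi$ is convex and increasing on $[0,\infty)$, so Jensen's inequality under $Q$ yields (4.3). □

**Corollary 4.1.** *Assume (E), and let $\kappa>0$ and $\varepsilon\in(0,1)$. For all large $T$, the following hold at all points of $R_T=[T/2,T]\times(-\infty,\kappa T]$:*

$$u\ge e^{-\varepsilon T},\qquad\left|\log\frac{u(S,y)}{u(S',y')}\right|\le\varepsilon\big(1+|S-S'|+|y-y'|\big),\tag{4.4}$$

$$(1-\varepsilon)\ell(1-\theta)u\le q-\mathcal L^\theta\hat v\le\ell(1-\theta)u\qquad(0\le\theta\le1).\tag{4.5}$$

**Proof.** All limits below are uniform on $R_T$. By (4.1) and (E), $\log(K/u)=o(T)$. Hence $D/u\to0$ by Theorem 4.1. By (4.2), every maximizer is eventually at least $1/2$. With $d=\bar z/8$, the same formula then gives

$$D(y)\ge d\,\pi([\bar z/2,\bar z])\big(u(y-d)-u(y)\big).$$

So $u(y-d)/u(y)\to1$. By iteration and monotonicity, this holds for every fixed $d>0$.

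Let $F(S,y)=\hat v(S,y)-\hat v(S,y-1)$. Then $F/u\to1$, and

$$\partial_yF=u(y)-u(y-1)=o(F),\qquad \partial_SF=m\,\partial_yF-D(y)+D(y-1)=o(F).$$

Integrating the gradient of $\log F$ gives (4.4).

Finally, $\partial_\theta\mathcal L^\theta\hat v$ eventually lies in $[(1-\varepsilon)\ell u,\ell u]$ for all $\theta\in[0,1]$. Hence $q=\mathcal L^1\hat v$, and (4.5) follows. □

## 5 Turnpike

We first show that, measured in money, the non-bankruptcy constraint asymptotically costs every agent satisfying (E) the same amount.

**Lemma 5.1.** *Assume (E). For each $x>0$,*

$$\lim_{T\to\infty}\frac{\hat v(T,x)-v(T,x)}{u(T,x)}=\Lambda(x).\tag{5.1}$$

*For each $\kappa>0$ there is a constant $C$ such that, for all large $T$,*

$$0\le\hat v(T,x)-v(T,x)\le Ce^{-rx/2}u(T,x),\qquad1\le x\le\kappa T.\tag{5.2}$$

**Proof.** *Step 1: a crude bound.* For $\delta>0$ we claim that

$$\hat v(S,y)-v(S,y)\le C_\delta(1+S)e^{-ry},\qquad y\ge\delta.\tag{5.3}$$

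Follow an optimizer for $\hat v(S,y)$ up to the first time $\tau$ at which wealth is at most $L+\bar z$, and take $\theta=0$ afterwards. Wealth stays at least $\delta\wedge L$. Nothing is lost on $\{\tau>S\}$. On $\{\tau\le S\}$ the loss is at most $\hat U(L+\bar z+\alpha S)-U(\delta\wedge L)$. Since $e^{-rX}$ is a supermartingale, $P(\tau\le S)\le e^{r(L+\bar z-y)}$. This proves (5.3).

*Step 2: upper bound.* For any strategy, Itô's formula gives

$$\hat v(T,x)-E\,\hat v(T-t,X_t)=E\int_0^t(q-\mathcal L^{\theta_s}\hat v)(T-s,X_s)\,ds.\tag{5.4}$$

Let $\delta<x\le\kappa T$, and use the wealth process $X=\delta+\bar X^{x-\delta}$ up to time $T/2$. Apply Corollary 4.1 with $\kappa+\alpha$ in place of $\kappa$. For $s\le T/2$,

$$u(T-s,X_s)\le u(T-s,0)\le e^{\varepsilon(1+s+x)}u(T,x).$$

Combining (2.1), (5.4), (4.5), (5.3) and (3.4), we get

$$\frac{\hat v-v}{u}(T,x)\le e^{\varepsilon(1+x)}\int_0^\infty e^{\varepsilon s}\ell\,E\big[1-\theta_\infty(\bar X_s^{x-\delta})\big]ds+C_\delta(1+T)e^{\varepsilon T-rmT/4-rw(x-\delta)}.$$

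Since $\theta_\infty=1$ on $[x^*,\infty)$, the expectation in the integral is at most $e^{rx^*-rw(x-\delta)-rms/2}$.

Taking $\delta=1/2$ and $\varepsilon<(r/2)\wedge(rm/8)$ proves (5.2). For fixed $x$, let $T\to\infty$ and then $\varepsilon\to0$. The upper limit in (5.1) is at most $\Lambda(x-\delta)$. Now let $\delta\to0$.

*Step 3: lower bound.* Fix $t$ and $x$. Every admissible strategy satisfies $EU(X_T)\le E\hat v(T-t,X_t)$. For large $T$, (5.4) and Corollary 4.1 give

$$\frac{\hat v-v}{u}(T,x)\ge(1-\varepsilon)e^{-\varepsilon(1+t+x+\alpha t)}\Lambda_t(x).$$

Let $T\to\infty$, then $\varepsilon\to0$, then $t\to\infty$. □

We can now state the main result.

**Theorem 5.1.** *Consider the following statements, with limits taken as $T\to\infty$.*

*(i) Condition (E) holds.*

*(ii) There are $a_T\in\mathbb R$ and $b_T>0$ such that $(v(T,x)-a_T)/b_T\to w(x)$ for all $x>0$.*

*(iii) For every $\kappa>0$,*
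$$\sup\big\{|\theta-\theta_\infty(x)|:\ 0\le x\le\kappa T,\ \theta\in\Theta(T,x)\big\}\to0.$$

*(iv) For every $x>0$ there are optimal strategies $\theta^T\in\mathcal A(T,x)$, with wealth $X^T$, such that*
$$E\int_0^1|\theta_t^T-\theta_\infty(X_t^T)|\,dt\to0.$$

*Then (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). If $c=0$ and $f^*$ is interior, all four statements are equivalent.*

**Proof.** See Appendix. □

**Remark 5.1.** Statement (iii) controls almost the whole horizon. By Lemma 2.2 and the bound $X_t\le x+\alpha t$, it implies that for every $\lambda<1$ and any optimal strategies,

$$\operatorname*{ess\,sup}_{[0,\lambda T]\times\Omega}|\theta_t^T-\theta_\infty(X_t^T)|\to0.$$

**Remark 5.2.** Let $c=0$ and $\pi=\varrho\delta_{\bar z}$. Then $f^*\bar z=\ell/\beta$, so the limiting retained loss is $\bar z\wedge(\ell x/\beta)$. Without the cap $\theta\le1$, an agent with utility $x^\eta/\eta$ would expose the share $1-(1-\ell/\beta)^{1/(1-\eta)}$ of her wealth at every horizon. For $\ell/\beta=1/5$, this share is $36\%$ if $\eta=1/2$ and about $5.4\%$ if $\eta=-3$. With the cap, both shares tend to $20\%$ at every wealth below $5\bar z$. The cap thus makes the more cautious agent buy less insurance at these wealth levels.

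For power utilities, including those of [18], we can also expand the value. The cost of solvency and the cost of risk aversion separate additively.

**Corollary 5.1.** *Let $U'(x)=x^{\eta-1}$ with $\eta\le1$. For each $x>0$,*

$$U^{-1}\big(v(T,x)\big)=x+mT-\Lambda(x)-\frac{(1-\eta)\sigma^2}{2m}+o(1).$$

**Proof.** Choose $L$ so that $(1+\bar z/L)^{1-\eta}(\beta-\ell)\le\beta$. Then $(\beta-\ell)\hat U'(x-\bar z)\le\beta\hat U'(x)$ for all $x$. The $x$-derivative of $F(T,x)=E\hat U(X_T^{x,1})$ inherits this inequality. Hence $\mathcal L^\theta F$ is maximal at $\theta=1$, and Itô's formula gives $\hat v=F$.

The variable $X_T^{0,1}-mT$ is centred, with variance $\sigma^2T$ and third absolute moment $O(T^{3/2})$. It exceeds $mT/2$ in absolute value with exponentially small probability. Taylor's formula gives

$$\hat v(T,0)=U(mT)-U'(mT)\Big(\frac{(1-\eta)\sigma^2}{2m}+o(1)\Big),\qquad u(T,0)\sim U'(mT).$$

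By (4.4) and (5.1), $v(T,x)=\hat v(T,0)+u(T,0)(w(x)+o(1))$. It remains to invert $U$ near $mT$. □

Condition (E) fails for exponential utility. We now identify what replaces the Kelly rule there. For $A\geq0$, $k>0$ and $0\le f\le1/\bar z$, put

$$\psi(A)=A\beta-\int(e^{Az}-1)\pi(dz),\qquad\Psi(k,f)=k\beta f-\int\big((1-fz)^{-k}-1\big)\pi(dz).$$

Let $A^*$ maximize $\psi$, and let $f_k$ maximize $\Psi(k,\cdot)$. Thus $f_k$ is the Merton fraction for relative risk aversion $1+k$. If $f^*$ is interior, then $\partial_f\Psi(k,f^*)<0$, so $f_k<f^*$.

**Theorem 5.2.** *Let $c=0$ and $U(x)=-e^{-Ax}$, with $0<A<A^*$. There is a unique $k>0$ such that*
$$\Psi(k,f_k)=\psi(A).$$
*For some $B>0$ and all $0<x<1/f_k$, as $T\to\infty$,*

$$e^{\psi(A)T}v(T,x)\to-Bx^{-k},\qquad\sup_{\theta\in\Theta(T,x)}|\theta-f_kx|\to0.$$

**Proof.** See Appendix. □

## 6 Appendix

### 6.1 Proof of Lemma 2.2

1) Almost every $t<T$ is a Lebesgue point of $s\mapsto\theta_s\in L^1(P)$ and satisfies $\theta_t\le\bar\theta(X_t)$ a.s. Fix such a $t$, and put $S=T-t$ and $Y=X_t$. Choose a sequence $\varepsilon\downarrow0$ along which $\theta_{t+\varepsilon s}\to\theta_t$ a.e. on $[0,1]\times\Omega$.

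Fix $\theta'\in[0,1)$, $\delta>0$ and an event $B\in\mathcal F_t$ on which $Y\ge\theta'\bar z+\delta$. On $B$, let $X'$ be the wealth obtained by using $\theta'$ from time $t$ up to the next claim, and $0$ afterwards. By optimality and (2.1),

$$E\Big[1_B\big(v(S-\varepsilon,X'_{t+\varepsilon})-v(S-\varepsilon,X_{t+\varepsilon})\big)\Big]\le0.\tag{6.1}$$

If no claim occurs in $(t,t+\varepsilon]$, the difference equals $\beta p_\varepsilon\int_t^{t+\varepsilon}(\theta'-\theta_s)ds$. Here $p_\varepsilon$ is a supergradient of $v(S-\varepsilon,\cdot)$ at a point of $[Y,Y+\alpha\varepsilon]$. These supergradients are bounded, and their limit points lie in $\partial v(S,Y)$.

If the first claim occurs at $s\le t+\varepsilon$ and has size $z$, the difference is at least

$$v(S-\varepsilon,Y-\theta'z)-v(S,Y+\alpha\varepsilon-\theta_sz),$$

which is bounded below.

Divide (6.1) by $\varepsilon$, and apply the compensation formula and Fatou's lemma. The left side of (2.2), evaluated at $(S,Y,\theta_t)$, then has nonpositive integral over $B$. Since $B$ and $\delta$ are arbitrary, (2.2) holds a.s. for all rational $\theta'<\bar\theta(Y)$. It extends to all $\theta'<\bar\theta(Y)$ by continuity.

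2) The concave functions $\varphi_n=(v(T_n,\cdot)-a_n)/b_n$ converge locally uniformly on $(0,\infty)$, and their supergradients at $x_n$ tend to $\varphi'(x)$. Suppose that $\theta_n\to\theta$. Monotonicity gives $\limsup\varphi_n(x_n-\theta_nz)\le\varphi(x-\theta z)$, even when $x=\theta z$. Fatou's lemma in (2.2) yields $\mathcal L^{\theta'}\varphi(x)\le\mathcal L^\theta\varphi(x)$ for $\theta'<\bar\theta(x)$. Monotone convergence extends this to $\theta'=\bar\theta(x)$. □

### 6.2 Proof of Theorem 3.1

*Step 1: a fixed point.* Let $\bar\pi(y)=\pi((y,\infty))$, so that $\int_0^{\bar z}\bar\pi(y)dy=\beta-\ell$. If $\varphi'=h$, then

$$\mathcal L^\theta\varphi(x)=(c+\beta\theta)h(x)-\theta\int_0^{\bar z}h(x-\theta y)\bar\pi(y)\,dy.\tag{6.2}$$

We therefore look for a fixed point of

$$\mathcal Th(x)=\inf_{0<\theta\le\bar\theta(x)}\frac{m+\theta\int_0^{\bar z}h(x-\theta y)\bar\pi(y)\,dy}{c+\beta\theta}.$$

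Let $\mathcal H$ be the set of nonincreasing $h:(0,\infty)\to[1,\infty)$ such that $xh(x)$ is nondecreasing and

- $h\le m/c$, if $c>0$;
- $h(x)=m/(gx)$ on $(0,x^*]$, if $c=0$.

The two monotonicity conditions force continuity. The set $\mathcal H$ is complete for the uniform distance. It contains $1$ if $c>0$, and $1\vee(m/(gx))$ if $c=0$.

We check that $\mathcal T$ maps $\mathcal H$ into itself. We have $\mathcal Th\ge\mathcal T1\ge1$. The function $\mathcal Th$ is nonincreasing, because $h$ is nonincreasing and $\bar\theta$ is nondecreasing. With $H(x)=xh(x)$ and $\theta=fx$,

$$x\,\mathcal Th(x)=\inf_{0<f\le(1/x)\wedge(1/\bar z)}\frac{m+f\int_0^{\bar z}H(x(1-fy))(1-fy)^{-1}\bar\pi(y)\,dy}{c/x+\beta f}.$$

As $x$ grows, the quotient does not decrease and the range of $f$ shrinks. So $x\,\mathcal Th(x)$ is nondecreasing. If $c>0$, letting $\theta\to0$ gives $\mathcal Th\le m/c$. If $c=0$ and $x\le x^*$, the last quotient equals

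$$\frac mg\Big(1+\frac{g-G(f)}{\beta f}\Big).$$

Its minimum is $m/g$, attained at the feasible point $f^*$.

The map $\mathcal T$ is a contraction with constant $1-\ell/\beta$. Let $h$ be its fixed point. By (6.2), every primitive $\varphi$ of $h$ solves (3.2), and the maximum is attained by upper semicontinuity.

*Step 2: the maximizer.* For $\theta<1\wedge f^*x$, the monotonicity of $xh(x)$ gives

$$\partial_\theta\mathcal L^\theta\varphi(x)=\beta h(x)-\int zh(x-\theta z)\pi(dz)\ge h(x)G'(\theta/x)>0.$$

Every maximizer is therefore at least $1\wedge f^*x$.

Suppose that $h$ is constant on a nondegenerate interval, taken maximal, with left endpoint $a$. If $a=0$, the maximum in (3.2) equals $(c+\ell x/\bar z)h(0+)$ for small $x$, which is not constant. If $a>0$, let $\theta>0$ be a maximizer at $a$. For $x>a$ in the interval, (6.2) gives $\mathcal L^\theta\varphi(x)>\mathcal L^\theta\varphi(a)=m$. Both cases are impossible. So $h$ is strictly decreasing, and the maximizer $\theta_\infty$ is unique.

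If $c=0$ and $x\le x^*$, then $\mathcal L^\theta\varphi(x)=(m/g)G(\theta/x)$. Hence $\theta_\infty(x)=1\wedge f^*x$ for all $x$. If $c>0$, then $h$ is bounded. Letting $x\to0$ in (3.2) gives $h(0+)=m/c$, and $\theta_\infty$ is continuous by Berge's maximum theorem.

For $x>x^*$ the maximizer is $1$, so

$$\alpha(h(x)-1)=\int_0^{\bar z}(h(x-y)-1)\bar\pi(y)\,dy\le(\beta-\ell)\big(h(x-\bar z)-1\big).$$

Thus $h-1$ decays exponentially. Define $\Lambda^0(x)=\int_x^\infty(h(y)-1)dy$ and, for now, $w(x)=x-\Lambda^0(x)$. Step 4 shows that $\Lambda^0=\Lambda$.

*Step 3: the feedback process.* Between claims, $\bar X$ solves $\dot x=c+\beta\theta_\infty(x)$. The right side is continuous and positive along the path, so the solution is unique. If $c=0$, the process stays positive, since $f^*z<1$ for $\pi$-a.e. $z$ by (3.1). If $c>0$, it stays nonnegative, and $w$ and (3.2) extend to $0$.

The jump $\xi(x,z)=w(x)-w(x-\theta_\infty(x)z)$ lies in $[0,\bar\xi(z)]$. Here $\bar\xi(z)=mz/c$ if $c>0$. If $c=0$, concavity allows $\bar\xi(z)=-(m/g)\log(1-f^*z)$. By (3.1), $e^{g\bar\xi/m}$ is $\pi$-integrable. In particular, $w(\bar X_t)-mt$ is a martingale. For small $r$, uniformly in $x$,

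$$e^{rw}\,\mathcal L^{\theta_\infty}e^{-rw}=-rm+\int(e^{r\xi}-1-r\xi)\,\pi(dz)\le-rm/2.$$

Since $w(x)\le x$, this gives (3.4). The inequality in (3.3) follows from Itô's formula and (3.2), because $\theta_t\le\bar\theta(X_t+\delta)$.

*Step 4: verification.* For every strategy, $X_t=x+mt-\Gamma_t^\theta-N_t$, where $N$ is a centred martingale with $EN_t^2\le\sigma^2t$. For the feedback $\theta_\infty$, (3.3) gives $E\Gamma_t=\Lambda^0(x)-E\Lambda^0(\bar X_t)$. Its total cost is thus at most $\Lambda^0(x)$, and $\Lambda_t\le\Lambda\le\Lambda^0$.

Conversely, let $\theta\in\mathcal A(t,x)$ satisfy $E\Gamma_t^\theta\le\Lambda^0(x)$. The Markov and Chebyshev inequalities give $P(X_t\le mt/2)\le C/t$, with $C$ independent of $\theta$ and $t$. By (3.3),

$$\Lambda^0(x+\delta)\le E\Gamma_t^\theta+E\Lambda^0(X_t+\delta)\le E\Gamma_t^\theta+\Lambda^0(mt/2)+C\Lambda^0(\delta)/t.$$

Take the infimum over $\theta$, let $t\to\infty$, and then let $\delta\to0$. We obtain $\lim_t\Lambda_t\ge\Lambda^0$, which completes the proof. □

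### 6.3 Proof of Theorem 5.1

**(i) implies (ii).** Take $a_T=\hat v(T,0)$ and $b_T=u(T,0)$. By (4.4), $u(T,x)/b_T\to1$ and $(\hat v(T,x)-a_T)/b_T\to x$. Now apply (5.1).

**(i) implies (iii).** Let $T_n\to\infty$, $x_n\le\kappa T_n$ and $\theta_n\in\Theta(T_n,x_n)$. We may assume that $x_n\to x\in[0,\infty]$ and $\theta_n\to\theta$.

If $x=0$, both $\theta_n$ and $\theta_\infty(x_n)$ are at most $x_n/\bar z$, which tends to $0$. If $0<x<\infty$, then (ii) and Lemma 2.2 give $\theta=\theta_\infty(x)$. If $x=\infty$, then (4.4) and (5.2) give

$$\frac{v(T_n,x_n+y)-\hat v(T_n,x_n)}{u(T_n,x_n)}\to y\qquad\text{for all }y\in\mathbb R.$$

These functions of $y$ are concave, so we may pass to the limit in (2.2). We get $\ell(\theta'-\theta)\le0$ for all $\theta'<1$. Hence $\theta=1=\lim\theta_\infty(x_n)$.

**(iii) implies (iv).** This follows from part 1 of Lemma 2.2.

Both converses rely on the next lemma.

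**Lemma 6.1.** *Let $0<y_1<y_2$ and $\Delta_T=v(T,y_2)-v(T,y_1)$. If $\Delta_{T+1}/\Delta_T\to1$, then (E) holds.*

**Proof.** The hypothesis gives $\log\Delta_n=o(n)$ along the integers. Put $\xi_n=mn/4$. By concavity,

$$v(n,y_2)\le U(\xi_n)+U'(\xi_n)(y_2+\alpha n).$$

Use the wealth process $y_1/2+\bar X^{y_1/2}$ and (3.4). For large $n$,

$$v(n,y_1)\ge U(\xi_n)-\big(U(\xi_n)-U(y_1/2)\big)P\big(\bar X_n^{y_1/2}<\xi_n\big)\ge U(\xi_n)-Cne^{-rmn/4}.$$

Thus $\Delta_n\le Cn\big(U'(\xi_n)+e^{-rmn/4}\big)$, which forces $U'(\xi_n)\ge e^{-o(n)}$. Since $U'$ is nonincreasing, (E) follows. □

**(ii) implies (i).** The convergence in (ii) is locally uniform. For $0<\delta<x$, (2.1) gives

$$E\,v(T,\delta+\bar X_1^{x-\delta})\le v(T+1,x)\le\sup_{\theta\in\mathcal A(1,x)}E\,v(T,\delta+X_1^{x,\theta}).$$

The wealth arguments lie in a fixed compact subset of $(0,\infty)$. By (3.3), all limit points of $(v(T+1,x)-a_T)/b_T$ lie between $w(x-\delta)+m$ and $w(x+\delta)+m$. The limit is therefore $w(x)+m$, and Lemma 6.1 applies.

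**(iv) implies (i) when $c=0$ and $f^*$ is interior.** We use the following case of a theorem of Lau and Rao [15].

*Let $\nu$ be a probability measure on $(0,\infty)$. Let $H\ge0$ be locally integrable on $[0,\infty)$, with $H(\xi)=\int H(\xi+\zeta)\nu(d\zeta)$ for a.e. $\xi\geq 0$. Then $H(\cdot+\zeta)=H$ a.e., for every $\zeta$ in the support of $\nu$.*

*Step 1: compactness.* The function $\theta_\infty$ is Lipschitz. By (iv) and Gronwall's lemma, $E\sup_{t\le1}|X_t^T-\bar X_t^x|\to0$ for each initial wealth $x$. Let $b_T>0$ be the right derivative of $v(T,\cdot)$ at $1$, and put

$$W_T(s,y)=\frac{v(T-s,y)-v(T,1)}{b_T},\qquad0\le s\le1.$$

Then $W_T(1,y)\le W_T(s,y)\le y-1$.

For every $y>0$ we have $P(\bar X_1^1<y)>0$. Indeed, on $[0,1]$ the drift multiplies wealth by at most $e^{\beta f^*}$, while each claim of size at least $\bar z/2$ multiplies it by at most a fixed factor less than $1$. For the optimal wealth started at $1$, the martingale property gives

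$$0=E\,W_T(1,X_1^T)\le\beta+W_T(1,y)\,P(X_1^T<y).$$

So $W_T$ is locally bounded as $T\to\infty$. By concavity and part 3 of Lemma 2.1, it is also locally equi-Lipschitz. Any sequence of horizons tending to infinity thus has a subsequence along which $W_T\to W$, locally uniformly on $[0,1]\times(0,\infty)$. The limit is locally Lipschitz, and it is concave and nondecreasing in $y$. On $(0,1)$, the slope of $W(0,\cdot)$ is at least $1$.

*Step 2: equations for the limit.* Let $s+t\le1$. The martingale property and Fatou's lemma give

$$W(s,y)\le E\,W(s+t,\bar X_t^y).$$

Next let $X$ start from $y$, use a constant $\theta<\bar\theta(y)$ up to the first claim, and use $0$ afterwards. Then (2.1) gives $W(s,y)\ge E\,W(s+t,X_t)$.

Take a point of differentiability of $W$ with $y<x^*$. Divide both inequalities by $t$ and let $t\to0$. Two or more claims have probability $O(t^2)$, and $W$ is bounded above on the relevant range. We obtain

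$$\partial_sW+\mathcal L^\theta W\le0\le\partial_sW+\mathcal L^{f^*y}W\qquad\text{for all }\theta<\bar\theta(y).$$

Since $0<f^*y<\bar\theta(y)$, the point $f^*y$ is an interior maximizer. Hence, for a.e. $(s,y)\in(0,1)\times(0,x^*)$,

$$\partial_sW+\mathcal L^{f^*y}W=0,\qquad\beta\,\partial_yW(s,y)=\int z\,\partial_yW\big(s,y(1-f^*z)\big)\pi(dz).\tag{6.3}$$

Differentiation under the integral is justified by Fubini's theorem: for a.e. $y$, the function $W(s,\cdot)$ is differentiable at $y(1-f^*z)$ for $\pi$-a.e. $z$.

*Step 3: rigidity.* Write $y=x^*e^{-\xi}$ and $H_s(\xi)=y\,\partial_yW(s,y)$. Let $\nu$ be the image of

$$\frac{z\,\pi(dz)}{\beta(1-f^*z)}$$

under $z\mapsto-\log(1-f^*z)$. It is a probability measure, by equality in (3.1). For a.e. $s$, the second equation in (6.3) is the Lau–Rao equation for $H_s$.

Put $\lambda=1-f^*\bar z$. Since $-\log\lambda$ is in the support of $\nu$, the difference $W(s,y)-W(s,\lambda y)$ does not depend on $y\in(0,x^*]$. The operator $\mathcal L^{f^*y}$ commutes with dilations, so the first equation in (6.3) shows that this difference does not depend on $s$ either. It is positive by Step 1.

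Take $y_1=\lambda x^*$ and $y_2=x^*$ in Lemma 6.1. We have shown that $\Delta_{T-1}/\Delta_T\to1$ along a subsequence of every sequence of horizons. The full limit is therefore $1$, and (E) follows. □

### 6.4 Proof of Theorem 5.2

*Step 1: the exponent.* For fixed $b>0$, the quantity $\Psi(k,b/k)$ increases strictly to $\psi(b)$ as $k\to\infty$. Hence $\Psi(k,f_k)$ increases strictly to $\psi(A^*)$. The ratio $\Psi(k,f_k)/k$ is nonincreasing and at most $\beta/\bar z$. So $\Psi(k,f_k)$ is continuous in $k$ and tends to $0$ as $k\to0$. This gives the unique $k$.

*Step 2: a finite limit.* Put $\gamma=\psi(A)$ and $\phi_T=-e^{\gamma T}v(T,\cdot)$. Since

$$\mathcal L^\theta e^{-Ax}=-\psi(A\theta)e^{-Ax}\ge-\gamma e^{-Ax},$$

we have $\phi_T\ge\phi_0$. By (2.1), $\phi_T$ is nondecreasing in $T$. Call its limit $\phi$.

Choose $A'\in(A,A^*)$. By Step 1, there is $R>\bar z$ with $\gamma':=\Psi(A'R,1/R)>\gamma$. Set

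$$\theta(x)=1\wedge\frac xR,\qquad\chi(x)=\exp\Big(-A'\int_R^x\Big(1\vee\frac Ry\Big)dy\Big).$$

Then $\theta\chi'=-A'\chi$ and $\chi(x-\theta(x)z)\le(1-z/R)^{-A'R}\chi(x)$. Hence $\mathcal L^{\theta(x)}\chi\le-\gamma'\chi$. Also,

$$(\mathcal L^{\theta(x)}+\gamma)e^{-Ax}\le\gamma1_{\{x<R\}}\le\gamma\chi(x).$$

The function $F(x)=e^{-Ax}+\gamma\chi(x)/(\gamma'-\gamma)$ thus satisfies $(\mathcal L^{\theta(x)}+\gamma)F\le0$. It follows that $0<\phi\le F<\infty$.

*Step 3: identification.* Let $0<x<y\le1/f_k$, and let $\tau$ be the first time at which wealth reaches $y$.

Use the feedback $f_kX_{t-}$ up to $\tau$. Then $e^{\gamma t}X_t^{-k}$, stopped at $\tau$, is a nonnegative local martingale. Hence $Ee^{\gamma\tau}\le(y/x)^k$, and in particular $e^{\gamma T}P(\tau>T)\to0$. By (2.1),

$$\phi_T(x)\le\phi(y)\,Ee^{\gamma\tau}+e^{\gamma T}P(\tau>T).$$

So $\phi(x)\le(y/x)^k\phi(y)$.

Now take any admissible strategy, fix $t>0$, and put

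$$I=Ee^{\gamma(\tau\wedge t)}=1+\gamma\int_0^te^{\gamma s}P(\tau>s)\,ds.$$

There is $s\le t$ with $e^{\gamma s}P(\tau>s)\le I/(\gamma t)$. For $\delta>0$, the process $(e^{\gamma s}(X_s+\delta)^{-k})_{s\geq0}$ is a submartingale, because $\Psi(k,\cdot)\le\gamma$. Stopping it at $\tau\wedge s$ gives

$$(x+\delta)^{-k}\le\Big(y^{-k}+\frac{\delta^{-k}}{\gamma t}\Big)I.$$

By (2.1) and monotonicity, $\phi_T(x)\ge\phi_{T-t}(y)\inf_\theta I$. Let $T\to\infty$, then $t\to\infty$, then $\delta\to0$. We obtain $\phi(x)\ge(y/x)^k\phi(y)$.

Thus $\phi(x)=Bx^{-k}$ on $(0,1/f_k]$. For $x<1/f_k$ we have $\mathcal L^\theta(-\phi)(x)=Bx^{-k}\Psi(k,\theta/x)$, whose unique maximizer is $f_kx$. Part 2 of Lemma 2.2 completes the proof. □
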